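\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{corollary}{{\bf Corollary}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\abs}[1]{\lvert{#1}\rvert}

\begin{document}

\title{The Price of Limited Repacking\\ in Large Caching Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study caching systems whose servers have limited memory and bandwidth and whose catalogue grows in proportion to the number of servers. Moving ongoing requests between servers reduces blocking, but every move interrupts a user. We ask how close the blocking probability can come to the capacity bound $1-1/\rho$, at load $\rho\geq1$, if no request may be moved more than $K$ times. Let the bandwidth, the load and $K\geq 1$ be fixed. Assume Poisson arrivals with per-content rates between two positive constants, and exponential service times that are not known in advance. Let the memory size $d$ be large, and the number of servers large in terms of $d$. For $\rho>1$ we show that the smallest gap, over all replication and matching policies, is $\Theta(d^{-K-1/(K+1)})$. For $\rho=1$ the same holds up to a factor $(\ln d)^{1/(K+1)}$. The exponent is sensitive to the service time distribution: for Gamma service times of shape less than one, the smallest gap is larger by a power of $d$.
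\end{abstract}

\section{Introduction}

The edge servers of a content delivery network each store a few contents and carry a few streams at a time. A request can be blocked while bandwidth is idle, because the idle servers do not store its content. \emph{Repacking} recovers this bandwidth by moving ongoing requests to make room for the new one. Each move interrupts a stream, and a user will tolerate only a few interruptions.

For this reason Mukhopadhyay, Hegde and Lelarge~\cite{MHL} rule out repacking. For a fixed catalogue, they show that greedy replication with random matching attains the capacity bound $P_{\rm opt}=(1-1/\rho)^+$ as the number of servers grows, where $\rho$ is the load. They leave open the design of optimal policies when the catalogue grows in proportion to the number of servers. Their guarantee does not extend to that regime. With $n$ servers of unit bandwidth and $n$ contents of unit rate, the greedy policy stores one content per server and blocks half of the requests, whatever the memory size $d$. With unrestricted maximum matching and suitable replication, the inefficiency is instead exponentially small in $d$~\cite{LLM12}.

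In this paper we determine how much can be gained in this regime if each request may be moved at most $K$ times. We take Poisson arrivals with per-content rates between two positive constants, and we fix the bandwidth, $K\geq1$ and $\rho\geq1$. Service times are not known in advance. Each move multiplies by about $d$ the number of contents that can reach an idle server, which suggests a gap to $P_{\rm opt}$ of order $d^{-(K+1)}$. For exponential service times this prediction is wrong. The exponents for $K=1,2,3,\ldots$ are $3/2,\,7/3,\,13/4,\ldots$. Our contributions are the following.

\begin{itemize}
\item We prove a lower bound for every finite system, every allocation and every matching policy. If a service time is at most $t$ with probability $\Omega(t^\alpha)$ as $t\to0$, where $\alpha>0$, the gap is $\Omega(d^{-K-\alpha/(K+\alpha)})$.

\item For exponential service times ($\alpha=1$) and a number of servers that is large in terms of $d$, we construct policies that attain this bound. They do so up to a constant factor if $\rho>1$, and up to a factor $O((\ln d)^{1/(K+1)})$ if $\rho=1$.

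\item We deduce that the order of the optimal gap depends on the service time distribution, and not only on its mean. We also show that an exponentially small gap requires $\Omega(d/\ln d)$ moves per accepted request on average.
\end{itemize}

\noindent\paragraph*{Related Work}
The loss model with maximum matching is due to Tan and Massouli\'e~\cite{TM}. The closest work to ours is that of Leconte, Lelarge and Massouli\'e~\cite{LLM12}, who compare greedy and maximum matching for large catalogues. In~\cite{LLM14} they optimize replication without repacking, using a mean-field heuristic. These papers and~\cite{MHL} either forbid repacking or leave it unrestricted. We know of no earlier bounds for the intermediate case in this model.

Limits on reassignment have been studied in online matching against an adversary, with a budget that is amortized~\cite{BHR}, per arrival~\cite{SKLA} or per edge~\cite{ADJ}. In hashing, \cite{KM,BFKKL} limit the number of moves per operation. Our budget belongs to the request and is lost when the request leaves. That loss drives our lower bound.

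Several of our tools are borrowed. The use of expansion to find short augmenting paths follows the analysis of cuckoo hashing in~\cite{FPSS}. Sequences of fallback structures, each used more rarely than the one before, appear in~\cite{BK,BFKKL}. The exponential drift estimate is standard~\cite{Hajek}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:lower} states the lower bound. Section~\ref{sec:upper} constructs the policies and derives the optimal order. Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{System model}
\label{sec:model}

We use the model of~\cite{MHL} with identical servers, and add a limit on repacking.

\subsection{Server and storage model}

There are $n$ servers and a set $C$ of $m$ contents. Each server has $U$ \emph{slots}, and a slot serves one request at a time. We write $N=nU$. An \emph{allocation} gives each server $s$ a cache $A_s\subseteq C$ with $\abs{A_s}\leq d$. Caches do not change over time.

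\subsection{Service model}

Requests for content $c$ arrive as a Poisson process of rate $\lambda_c$, independently over $c$. The load is $\rho=\sum_c\lambda_c/N$, and we assume $\rho\geq1$ throughout. Service times are positive and i.i.d., with unit mean and distribution function $G$. The system starts empty.

A \emph{matching policy} accepts or blocks each request on arrival. An accepted request must occupy, until it completes, a slot of a server that stores its content. At any time the policy may \emph{move} one or more requests to other servers. Moves are instantaneous and do not change service times, and a request that is not moved keeps its slot. The policy may randomize and may use the whole past, but it learns a service time only when the request completes. It is \emph{$K$-limited} if it never moves the same request more than $K$ times.

Let $\iota_\tau$ be the expected fraction of idle slots, averaged over $[0,\tau]$, and let $\iota=\lim_{\tau\to\infty}\iota_\tau$. If the limit does not exist, our lower bounds hold for every limit point.

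The acceptance of a request is independent of its service time. Also, the expected work left at time $\tau$ is $o(\tau)$, by comparison with the $M/G/\infty$ queue. Hence the expected number of requests accepted in $[0,\tau]$ is $N\tau(1-\iota_\tau)+o(\tau)$. The long-run blocking probability therefore satisfies
\begin{equation}
P_{\rm blocking}-P_{\rm opt}=\iota/\rho .
\label{eq:gap}
\end{equation}

\section{Limited repacking: A lower bound}
\label{sec:lower}

Our first result places no restriction on the system size or on the popularities. Its proof is in Appendix~\ref{pf:lower}.

\begin{theorem}
\label{thm:lower}
Consider any allocation, and let $\mu\geq1$ satisfy $\sum_{c\in A_s}\lambda_c\leq\mu$ for every server $s$.

(i) If the matching policy makes at most $r$ moves per accepted request on average, then for every integer $k>r$,
\begin{equation*}
(1-r/k)(1-\iota)\leq(2\mu)^k\big(\iota+e^{-\mu/3}\big).
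\end{equation*}

(ii) If the matching policy is $K$-limited with $K\geq1$, then for every $\delta\in[1/\mu,1]$ with $G(\delta)>0$,
\begin{equation*}
\frac{1-\iota}{\iota+e^{-\delta\mu/3}}\leq
\frac{(K^2+1)(2\mu)^K}{G(\delta)}+\mu(2\delta\mu)^K .
\end{equation*}
\end{theorem}

Part (i) is the counting bound, which for $K$-limited policies gives only the order $\mu^{-(K+1)}$. Informally, part (ii) arises as follows. When $\iota\mu^K$ is small, almost every acceptance costs $K$ moves, which is all that the accepted request can contribute. Almost every request must therefore be moved $K$ times before it leaves. Since its departure time is unknown, these moves must be made while it is young. Only young requests are then available for repacking, and they offer few paths.

\begin{corollary}
\label{cor:lower}
Let $\lambda_c\leq b$ for all $c$, with $b$ fixed. The following hold as $d\to\infty$, uniformly in $n$, $m$, $U$ and the allocation.

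(i) If $\iota\leq e^{-\kappa d}$ for a fixed $\kappa>0$, the average number of moves per accepted request is $\Omega(d/\ln d)$.

(ii) Fix $K\geq1$ and a distribution $G$ with $G(t)=\Omega(t^\alpha)$ as $t\to0$, where $\alpha>0$. Every $K$-limited policy has $\iota=\Omega(d^{-K-\alpha/(K+\alpha)})$.
\end{corollary}

\begin{proof}
Take $\mu=bd$. For (i), let $k$ be a small constant multiple of $d/\ln d$. The right side of Theorem~\ref{thm:lower}(i) then tends to zero, so $r\geq(1-o(1))k$. For (ii), take $\delta=d^{-1/(K+\alpha)}$. Both terms on the right side of Theorem~\ref{thm:lower}(ii) are $O(d^{K+\alpha/(K+\alpha)})$, while $e^{-\delta\mu/3}$ decays faster than every power of $d$.
\end{proof}

\section{Dynamics of the system: Attaining the bound}
\label{sec:upper}

In this section service times are exponential and $a\leq\lambda_c\leq b$ for all $c$. We fix $K\geq1$, $U$, $\rho\geq1$ and $0<a\leq b$, so that $m=\Theta(n)$. Constants may depend on these five parameters. Asymptotic notation refers to $d\to\infty$, with $n$ sufficiently large in terms of $d$. We omit the rounding of quantities that grow with $n$. Put $L=1$ if $\rho>1$ and $L=\ln d$ if $\rho=1$, and define
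\begin{equation*}
\sigma=(L/d)^{1/(K+1)},\qquad \varepsilon=\sigma d^{-K}.
\end{equation*}

\begin{theorem}
\label{thm:upper}
Under these assumptions, for all large $d$ and all $n\geq n_0(d)$, there exist an allocation and a $K$-limited matching policy with $\iota=O(\varepsilon)$.
\end{theorem}

Most requests will be accepted by making $K$ moves within a pool of $\Theta(\sigma m)$ requests. The new request joins the pool and brings $K$ moves with it, so the pool loses moves mainly through departures. To cover this loss we replicate $\sigma m$ contents so heavily that their requests can be accepted with $K-1$ moves. Smaller auxiliary structures handle the servers and contents for which no such path exists.

\subsection{The allocation policy}

Let $T=2K$, $\beta=a/(16Kb)$ and $\eta=d^{-1/10}\varepsilon m$. Choose disjoint sets of contents $D_*,D_0,\ldots,D_T$ with
\begin{gather*}
\abs{D_*}=\abs{D_1}=\sigma m,\qquad \abs{D_0}=\beta\sigma m,\\
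\abs{D_i}=d^{-3/5-(i-2)/2}\,m\quad(2\leq i\leq T).
\end{gather*}
Since $\sigma\geq d^{-1/2}$, we have $\abs{D_2}=o(\sigma m)$ and $\abs{D_T}/d\leq\eta$.

Let $J=5K$ if $\rho=1$ and $J=0$ if $\rho>1$. Choose disjoint sets $Z_1,\ldots,Z_J$ of $d^{-2/3}n$ servers each, called \emph{zones}. For $\rho>1$, everything below that concerns zones can be ignored.

Put $d'=\lfloor d/(T+3)\rfloor$. The next lemma, proved in Appendix~\ref{pf:alloc}, is obtained by letting each server store $d'$ random contents from each of the sets $C,D_*,D_0,\ldots,D_T$.

\begin{lemma}
\label{lem:alloc}
There are a constant $\Gamma$ and an allocation with the following properties.

(P1) Let $X$ be one of $C,D_*,D_0,\ldots,D_T$, and let $Q\subseteq X$ have density $p=\abs{Q}/\abs{X}\geq d^{-3/4}$. All but at most $\Gamma\ln(e/p)\abs{X}/d$ servers store at least $pd'/2$ contents of $Q$.

(P2) If $W\subseteq Z_j$ and $\abs{W}\leq\abs{Z_j}/3$, then at most $d^{-1/4}\abs{W}+\eta$ contents are stored by no server of $Z_j\setminus W$.

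(P3) The bipartite graph joining servers to their contents has no cycle of length at most $4(T+K)$.
\end{lemma}

\subsection{The matching policy}

The policy may fill a slot with a \emph{dummy}, which has no content and departs after a simulated exponential time of unit mean. A slot with neither a request nor a dummy is \emph{open}.

\subsubsection{Credits and pools}
Each request has a \emph{credit}, which is at most $K$ on acceptance, never increases, and falls by at least one at each move. A request is \emph{movable} if its credit is positive, and only movable requests are moved. The policy is therefore $K$-limited. A content is \emph{fresh} if no movable request has that content. Only requests for fresh contents receive credit, so movable requests have distinct contents.

A movable request in a zone is called a \emph{guard}. Every other movable request belongs to one of the \emph{pools} $F_0,\ldots,F_T$, and leaves it when its credit is exhausted. For $i\geq1$ the requests of $F_i$ have contents in $D_i$. Let $\Phi_i$ be the total credit in $F_i$. Its target value is $M_i$, where
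\begin{gather*}
M_0=\theta\sigma m,\qquad M_i=\theta\abs{D_i}\quad(i\geq1),\\
\theta=\min\{\beta/12,\ a\beta/(8+32Kb)\}.
\end{gather*}

\subsubsection{Trees}
A server \emph{can pull} a movable request if it stores its content and the request is at another server. A \emph{tree} has an open slot as its root and requests as its other nodes, and the server of each node can pull the children of that node. There are two kinds.

\begin{itemize}
\item A \emph{long} tree has depth $K$ and uses requests of $F_0$. It is created with $g_0=\lfloor\theta\sigma d'/(16K)\rfloor$ children per internal node.
\item A \emph{short} tree has depth $K-1$ and uses requests of $F_1$. It is created with $g_1=\lfloor\theta d'/(16K)\rfloor$ children per internal node.
\end{itemize}

The \emph{leaves} are the nodes at full depth. For $K=1$, a short tree is a single open slot, which is its own leaf. Trees are disjoint, and their requests are called \emph{reserved}.

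A tree \emph{covers} $c$ if the server of some leaf stores $c$. To \emph{use} the tree for a request with content $c$, we move each request on the path from that leaf to the root into the slot of its parent. The incoming request takes the slot of the leaf, and the tree is dissolved.

When a reserved request departs, it is deleted from its tree together with its descendants. If fewer than half of the original leaves remain, the tree is \emph{abandoned}: it is dissolved and its root receives a dummy.

Let $q=d^{-3/4}$ if $\rho=1$ and $q=a(\rho-1)/(2b\rho)$ if $\rho>1$. Put $H=h\varepsilon m$, with a constant $h$ so large that
\begin{equation}
\frac{Hg_0^K}{2U}>\frac{\Gamma\ln(e/q)\,m}{d},\quad
\frac{Hg_1^{K-1}}{2U}>\frac{\Gamma\ln(2e)\,\sigma m}{d}.
\label{eq:H}
\end{equation}
This is possible because $\varepsilon(\sigma d)^K=L/d$, $\varepsilon d^{K-1}=\sigma/d$ and $\ln(e/q)=O(L)$. These two requirements determine our choice of $\sigma$.

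\subsubsection{Departures}
Let $B_0=\emptyset$. For $\ell\geq1$, let $B_\ell$ be the set of servers that can pull fewer than $g_0$ unreserved requests of $F_0$ located outside $B_{\ell-1}$. Define $B'_\ell$ in the same way from $g_1$ and $F_1$. Put
\begin{equation*}
E_1=B_K\cup B'_{K-1}\cup Z_1\cup\cdots\cup Z_J.
\end{equation*}
For $2\leq i\leq T$, let $E_i$ be the set of servers in $E_{i-1}$ that can pull no request of $F_i$ located outside $E_{i-1}$.

When a request or dummy departs from server $s$, we apply the first rule that fits. All sets are computed just before the departure.

\begin{itemize}
\item[D1.] If $K=1$ and $s$ is in a zone, the slot stays open.
\item[D2.] If $s\in E_T$, the slot receives a dummy.
\item[D3.] While the vacant slot is at a server of $E_{i-1}\setminus E_i$ for some $i$, it pulls a request of $F_i$ located outside $E_{i-1}$, whose slot becomes the vacant one. A pulled request that enters a zone becomes a guard with credit one. Any other pulled request loses all its credit. Once the vacant slot is outside $E_1$, it becomes the root of a new tree. This tree is short if there are fewer than $2H$ short trees, and long otherwise.
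\end{itemize}

Rule D3 is well defined. The index $i$ strictly decreases. Requests of $F_i$ with $i\geq2$ have never been moved, and D3 applies in a zone only if $K\geq2$, so a guard has the credit required. The tree is grown level by level from the definition of $B_\ell$ or $B'_\ell$. Since movable requests have distinct contents, successive pulls trace non-backtracking walks from $s$ in the allocation graph. By (P3), the requests chosen for the tree lie at distinct servers other than $s$. They are therefore distinct, and none is the departing request.

\subsubsection{Arrivals}
Let $V_0$ be the set of contents covered by no long tree. For $1\leq j\leq J$, call a guard in $Z_j$ \emph{useful} if its content is outside $V_{j-1}$. Let $V_j$ be the set of contents in $V_{j-1}$ that are stored by no server of $Z_j$ holding a useful guard.

When a request for $c$ arrives, we apply the first rule that fits.

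\begin{itemize}
\item[A1.] If $c\in D_i$ for some $0\leq i\leq T$, $c$ is fresh, $\Phi_i<M_i$ and a short tree covers $c$, we use that tree. The request joins $F_i$ with credit $K$.
\item[A2.] If $c\in D_*$ is fresh and is stored by a zone server with an open slot, the request takes that slot as a guard with credit one.
\item[A3.] If there are fewer than $H$ long trees, or if $c\in V_J$, the request is blocked.
\item[A4.] While the request seeking a slot has its content in $V_{j-1}\setminus V_j$ for some $j$, it replaces a useful guard at a server of $Z_j$ storing that content. The guard then seeks a slot. The index $j$ strictly decreases, and the last request uses a long tree. If $c$ is fresh and outside $V_0\cup D_2\cup\cdots\cup D_T$, the new request joins $F_0$ with credit $K$. Otherwise it gets no credit. Displaced guards are left with no credit.
\end{itemize}

\subsection{Large system asymptotics}

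Call a zone slot \emph{dead} if it holds a dummy or a request without credit. Put $v_j=qd^{-j/5}m+2\eta$. A state is \emph{regular} if the following conditions hold.

\begin{itemize}
\item[R1.] $M_i/2\leq\Phi_i\leq M_i+K$ for $0\leq i\leq T$.
\item[R2.] There are at least $H$ short trees.
\item[R3.] At most $H$ zone slots are open.
\item[R4.] At most $5H$ slots are open in total.
\item[R5.] For $2\leq i\leq T$, at most $M_i$ guards have contents in $D_i$.
\item[R6.] For $1\leq j\leq J$, at most $v_{j-1}\ln d$ slots of $Z_j$ are dead.
\end{itemize}

The next lemma is deterministic, so we need no independence between the allocation and the positions of the requests. Its proof is in Appendix~\ref{pf:regular}.

\begin{lemma}
\label{lem:regular}
In every regular state:

(i) $\abs{E_{i-1}}=o(M_i)$ for $2\leq i\leq T$, and $\abs{E_T}=O(\eta)$. This uses only R1 and the fact that there are at most $5H$ trees.

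(ii) The short trees cover at least half of each of $D_0,\ldots,D_T$.

(iii) If there are at least $H$ long trees, then $\abs{V_j}\leq v_j$ for $0\leq j\leq J$.
\end{lemma}

To start from an empty system, the policy uses \emph{fictitious} requests. They have contents, credits and simulated service times, and are treated like real requests. The following lemma is proved in Appendix~\ref{pf:stay}.

\begin{lemma}
\label{lem:stay}
For every large fixed $d$, there is an initial state without real requests from which the system stays regular throughout $[0,n]$, with probability tending to one as $n\to\infty$.
\end{lemma}

The complete policy runs in cycles. A cycle starts in this state and follows the rules above until time $n$, or until the state ceases to be regular. It then blocks all arrivals until the real requests have left. Appendix~\ref{pf:upper} shows that this policy satisfies Theorem~\ref{thm:upper}.

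\subsection{Order optimality and sensitivity}

Let $\Delta_K$ be the infimum of $P_{\rm blocking}-P_{\rm opt}$ over all allocations and all $K$-limited policies. Combining \eqref{eq:gap}, Corollary~\ref{cor:lower}(ii) with $\alpha=1$, and Theorem~\ref{thm:upper} gives our main result.

\begin{theorem}
\label{thm:main}
Fix $K\geq1$, $U$, $\rho\geq1$ and $0<a\leq b$. Let $a\leq\lambda_c\leq b$ for all $c$, and let service times be exponential. There are constants $\kappa_1,\kappa_2>0$ such that, for all large $d$ and all $n\geq n_0(d)$,
\begin{equation*}
\kappa_1\leq d^{K+\frac1{K+1}}\,\Delta_K\leq
\begin{cases}
\kappa_2 & \text{if }\rho>1,\\
\kappa_2(\ln d)^{\frac1{K+1}} & \text{if }\rho=1.
\end{cases}
\end{equation*}
\end{theorem}

Now replace the exponential distribution by a Gamma distribution with unit mean and shape $\alpha<1$. Corollary~\ref{cor:lower}(ii) gives $\Delta_K=\Omega(d^{-K-\alpha/(K+\alpha)})$. Since $\alpha/(K+\alpha)<1/(K+1)$, the optimal gap grows by a power of $d$, although the load is unchanged. The near insensitivity observed in~\cite{MHL}, for a fixed catalogue without repacking, therefore does not extend to the optimum in our setting.

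\section{Conclusions}
\label{sec:conclusion}

We studied large caching systems with comparable popularities in which each request may be interrupted at most $K$ times. For exponential service times and $\rho\geq1$, the optimal gap to the capacity bound decays with exponent $K+1/(K+1)$ in the memory size.

Several questions remain. We do not know whether the logarithmic factor at $\rho=1$ is needed, or whether Corollary~\ref{cor:lower}(ii) is tight when $G(t)$ has order $t^\alpha$ with $\alpha\neq1$. Our policy is centralized, and we have not quantified $n_0(d)$. It would be useful to attain the same exponent with a simple local rule.

\appendices

\section{Proof of Theorem~\ref{thm:lower}}
\label{pf:lower}

Fix a horizon $\tau$. The \emph{frequency} of a class of requests is the expected number of them accepted in $[0,\tau]$, divided by $N\tau$. The frequency of all accepted requests is $f=1-\iota_\tau+o(1)$.

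\emph{Chains.} Suppose a request is accepted into slot $u_0$. If $u_0$ was occupied just before, its occupant is moved at that instant to a slot $u_1$. If $u_1$ was occupied, its occupant is moved to a slot $u_2$, and so on. No slot repeats, because distinct requests end in distinct slots. The sequence therefore stops at a slot $u_k$ that was idle. We call it a \emph{chain} of length $k$. Let $f_k$ be the frequency of requests accepted with a chain of length $k$, and define $f_{<k}$ and $f_{>k}$ likewise.

At a given time, let $R_0$ be the set of idle slots. Let $R_{\ell+1}$ be the set of slots holding a request whose content is stored by the server of some slot in $R_\ell$. A chain of length $k$ has $u_0\in R_k$ just before the arrival. Such chains thus occur with intensity at most $\mu\abs{R_k}$.

For a slot $u$, let $X_u$ count the requests in the system whose content is stored by the server of $u$. By comparison with the $M/G/\infty$ queue, $X_u$ is stochastically dominated by a Poisson variable of mean $\nu=\mu$. Since $x^+\leq2^x$,
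\begin{equation*}
\E(X_u-2\nu)^+\leq\E\,2^{X_u-2\nu}\leq(e/4)^\nu\leq e^{-\nu/3}.
\end{equation*}
Also $\abs{R_{\ell+1}}\leq2\nu\abs{R_\ell}+\sum_u(X_u-2\nu)^+$, where the sum is over all slots. As $\nu\geq1$, this gives
\begin{equation*}
\E\abs{R_{\ell+1}}+Ne^{-\nu/3}\leq2\nu\big(\E\abs{R_\ell}+Ne^{-\nu/3}\big).
\end{equation*}
Iterating and averaging over time, we get $f_k\leq\mu(2\mu)^k(\iota_\tau+e^{-\mu/3})$. Summing over lengths gives
\begin{equation}
f_{<k}\leq(2\mu)^k\big(\iota_\tau+e^{-\mu/3}\big).
\label{eq:short}
\end{equation}
The expected number of moves in $[0,\tau]$ is at least $k(f-f_{<k})N\tau$. Letting $\tau\to\infty$ proves (i).

Call a chain \emph{young} if every request that it moves has age at most $\delta$. Repeat the argument above, counting only requests of age at most $\delta$ in $R_{\ell+1}$ and $X_u$. We may now take $\nu=\delta\mu\geq1$. The frequency $f_{\rm y}$ of young chains of length $K$ therefore satisfies
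\begin{equation}
f_{\rm y}\leq\mu(2\delta\mu)^K\big(\iota_\tau+e^{-\delta\mu/3}\big).
\label{eq:young}
\end{equation}

\emph{Unused moves.} Let the policy be $K$-limited. Let $w$ be the frequency of requests that complete after fewer than $K$ moves. The expected number of moves in $[0,\tau]$, divided by $N\tau$, is at most $Kf-w$ and at least $K(f-f_{<K})+f_{>K}$. Hence
\begin{equation}
w+f_{>K}\leq Kf_{<K}.
\label{eq:budget}
\end{equation}

Call an accepted request \emph{late} if its service time exceeds $\delta$ and it has been moved fewer than $K$ times by age $\delta$. We claim that late requests have frequency at most $w/G(\delta)$. This is trivial if $G(\delta)=1$.

Otherwise, consider the $j$th arrival, with service time $\xi$. Run a second copy of the system in which $\xi$ is replaced by an independent sample from $G$ conditioned to exceed $\delta$, with all other randomness unchanged. Let $\mathcal{L}$ be the event that, in this copy, the request is accepted by time $\tau$ and is late. Then $\mathcal{L}$ is independent of $\xi$, and the corresponding event in the original system has probability $(1-G(\delta))\Prob(\mathcal{L})$.

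On $\mathcal{L}\cap\{\xi\leq\delta\}$, the two copies agree until the request completes in the original system. It is therefore accepted there and completes after fewer than $K$ moves. This event has probability $G(\delta)\Prob(\mathcal{L})$. Summing over $j$ proves the claim.

A chain that is not young moves a late request, and each request is moved in at most $K$ chains. With \eqref{eq:budget}, this gives
\begin{align*}
f&\leq f_{<K}+f_{>K}+\frac{Kw}{G(\delta)}+f_{\rm y}\\
&\leq\frac{K^2+1}{G(\delta)}\,f_{<K}+f_{\rm y}.
\end{align*}
Substituting \eqref{eq:short} and \eqref{eq:young} and letting $\tau\to\infty$ proves (ii). \qed

\section{Proof of Lemma~\ref{lem:alloc}}
\label{pf:alloc}

Each server draws $d'$ contents uniformly without replacement from each of the $T+3$ sets, independently over sets and servers. It stores their union, which has size at most $d$.

For (P1), fix $X$ and $\abs{Q}$, and let $y=\lceil\Gamma\ln(e/p)\abs{X}/(2d)\rceil$. For a given $Q$ and a given set of $y$ servers, the number of their draws from $X$ that fall in $Q$ has mean $ypd'$. By the Chernoff bound, it is below half of its mean with probability at most $e^{-ypd'/8}$. The bound applies because sampling without replacement does not increase exponential moments~\cite{Hoeffding}.

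There are at most $(en/y)^y=e^{O(y\ln d)}$ choices of the servers. This is at most $e^{ypd'/32}$, since $pd'=\Omega(d^{1/4})$. There are at most $(e/p)^{p\abs{X}}$ choices of $Q$, which is also at most $e^{ypd'/32}$ if $\Gamma$ is large. For fixed $d$, the exponent $ypd'$ is at least a positive multiple of $n$. A union bound, including the choices of $X$ and $\abs{Q}$, shows that (P1) holds with $\Gamma/2$ in place of $\Gamma$, with probability tending to one as $n\to\infty$.

For (P2), fix a size $\abs{W}\leq\abs{Z_j}/2$ and let $x=\lceil d^{-1/4}\abs{W}+\eta/2\rceil$. A given set of $x$ contents is missed by all draws from $C$ made by $Z_j\setminus W$ with probability at most
\begin{equation*}
(1-x/m)^{d'\abs{Z_j}/2}=e^{-\Omega(d^{1/3}x)}.
\end{equation*}
We have $x\geq md^{-O(1)}$ and $\abs{W}\leq d^{1/4}x$. The number of choices of $W$ and of the $x$ contents is therefore $\exp(O(d^{1/4}x\ln d))$. With probability tending to one, (P2) thus holds for all $\abs{W}\leq\abs{Z_j}/2$, with $\eta/2$ in place of $\eta$.

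Finally, for fixed $d$ and $k$, any $2k$ given edges are all present with probability $O(n^{-2k})$. The expected number of cycles of length at most $4(T+K)$ is therefore bounded in $n$. With probability tending to one, at most $\sqrt n$ servers lie on such cycles. Emptying their caches gives (P3). The slack left in (P1) and (P2) absorbs these servers when $n$ is large. \qed

\section{Proof of Lemma~\ref{lem:regular}}
\label{pf:regular}

(i) By R1, $\abs{F_i}\geq M_i/(2K)$ for all $i$. The number of reserved requests is
\begin{equation*}
O(Hg_0^K+Hg_1^{K-1})=O(Lm/d)=o(\sigma m).
\end{equation*}
Suppose that $\abs{B_{\ell-1}}=o(\sigma m)$. Then at least $M_0/(4K)$ requests of $F_0$ are unreserved and outside $B_{\ell-1}$. Their contents are distinct and have density $p\geq\theta\sigma/(4K)\geq d^{-3/4}$ in $C$. A server storing $pd'/2$ of these contents can pull at least $pd'/2-U\geq g_0$ of the requests. By (P1), $\abs{B_\ell}=O(m\ln d/d)=o(\sigma m)$. By induction this bound holds for all $\ell\leq K$.

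The same argument with $X=D_1$ applies to $B'_\ell$. Including the zones, we get $\abs{E_1}=O(d^{-2/3}m)=o(M_2)$.

Now suppose that $\abs{E_{i-1}}=o(M_i)$. The requests of $F_i$ outside $E_{i-1}$ then have contents of density at least $\theta/(4K)$ in $D_i$. By (P1), $\abs{E_i}=O(\abs{D_i}/d)$. This is $o(M_{i+1})$ for $i<T$, and $O(\eta)$ for $i=T$.

(ii) Property (P1) has the following consequence for $p\geq d^{-3/4}$. Any set of more than $\Gamma\ln(e/p)\abs{X}/d$ servers stores, in total, all but at most $p\abs{X}$ contents of $X$. By R2, the leaves of the short trees occupy at least $Hg_1^{K-1}/(2U)$ servers. Since $\abs{D_i}\leq\sigma m$, the claim follows from \eqref{eq:H} with $p=1/2$.

(iii) In the same way, \eqref{eq:H} gives $\abs{V_0}\leq qm\leq v_0$. This completes the proof if $\rho>1$.

Let $\rho=1$ and suppose that $\abs{V_{j-1}}\leq v_{j-1}$. Let $W$ be the set of servers in $Z_j$ without a useful guard. Every slot of such a server is dead, is open, or holds a guard with content in $V_{j-1}$. Guards have distinct contents, so R3 and R6 give
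\begin{equation*}
\abs{W}\leq(1+\ln d)v_{j-1}+H\leq\abs{Z_j}/3 .
\end{equation*}
No server of $Z_j\setminus W$ stores a content of $V_j$. By (P2) and $d^{-1/4}H=o(\eta)$,
\begin{equation*}
\abs{V_j}\leq d^{-1/4}\big((1+\ln d)v_{j-1}+H\big)+\eta\leq v_j .
\end{equation*}
The claim follows by induction on $j$. \qed

\section{Proof of Lemma~\ref{lem:stay}}
\label{pf:stay}

\emph{Initial state.} For each $i$, add fictitious requests with credit $K$ and fresh contents in $D_i$ to $F_i$ until $\Phi_i\geq M_i$. At each step at least half of $D_i$ is fresh and only $o(n)$ servers are in use. By (P1), some empty server outside the zones can take the next request.

Next, fill zone slots with fictitious guards having fresh contents in $D_2$, for as long as this is possible. This creates $o(M_2)$ guards. A zone server that is still not full stores no fresh content of $D_2$, so by (P1) there are $O(\abs{D_2}/d)=o(M_3)$ such servers. Repeat with $D_3,\ldots,D_T$. In the end $o(M_i)$ guards have contents in $D_i$, and $O(\eta)$ zone slots are unfilled.

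Then create $2H$ short trees, one after another, at unused slots outside the current set $E_1$. This is possible by Lemma~\ref{lem:regular}(i). Put dummies in all remaining slots. The resulting state is regular.

\emph{Drifts.} The drift of a function of the state is the generator applied to that function. We bound the relevant drifts in an arbitrary regular state.

The number of movable requests is at most $\sum_i(M_i+K)+UJd^{-2/3}n\leq3\theta\sigma m$. For $i\geq2$, a movable request with content in $D_i$ is in $F_i$ or is a guard, so there are at most $2M_i+K$ of them. Since $\theta\leq\beta/12$, at least three quarters of each of $D_*,D_0,\ldots,D_T$ is fresh.

\emph{R1.} Rule A4 spends $K$ credits of $F_0$ and adds at most $K$. Thus $\Phi_i$ increases only under A1, and never exceeds $M_i+K$.

Suppose that $\Phi_i<M_i$. By Lemma~\ref{lem:regular}(ii), A1 adds requests to $F_i$ at rate at least $a\abs{D_i}/4$. Each raises $\Phi_i$ by $K$ if $i\neq1$, and by $K-(K-1)=1$ if $i=1$. Departures from $F_i$ remove credit at rate $\Phi_i<M_i$. The other losses are as follows.

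\begin{itemize}
\item For $i=0$, rule A4 loses $K$ credits when the new request gets none. Its content is then not fresh, or is in $D_2\cup\cdots\cup D_T$, or is in $V_0\setminus V_J$. The last set is empty if $\rho>1$, and has size at most $v_0=o(\sigma m)$ if $\rho=1$. The loss rate is at most $4Kb\theta\sigma m$.

\item For $i=1$, short trees are also used to supply the other pools. The loss rate is at most $Kb\sum_{i'\neq1}\abs{D_{i'}}=(a/16+o(1))\sigma m$.

\item For $i\geq2$, rule D3 takes one request from $F_i$, and only after a departure in $E_{i-1}$. The loss rate is at most $KU\abs{E_{i-1}}=o(M_i)$.
\end{itemize}

By the choice of $\theta$, the drift of $\Phi_i$ is at least $a\abs{D_i}/8$ in all three cases.

\emph{R2.} Suppose there are fewer than $2H$ short trees. Every departure outside $E_1$ creates one, and these departures have rate at least $N-5H-U\abs{E_1}=(1-o(1))N$. Short trees are used at rate $O(\sigma m)$ and abandoned at rate at most $\abs{F_1}=O(\sigma m)$. The drift of their number is at least $N/2$.

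\emph{R3.} Zone slots are open only if $K=1$. If more than $H/2$ are open, they lie on more than $H/(2U)$ servers. By \eqref{eq:H} and (P1), these servers store at least half of $D_*$. Rule A2 then fills open zone slots at rate at least $a\sigma m/4$. They are opened at rate $O(d^{-2/3}n)=o(\sigma m)$, so the drift is at most $-a\sigma m/8$.

\emph{R4.} Let $Y$ be the number of open slots, and suppose that $Y>4H$. At most $2H$ of them are roots of short trees and at most $H$ are in zones, so there are at least $H$ long trees. Every request with content outside $V_J$ is then accepted, and lowers $Y$ by one. Departures have total rate $N-Y$, and each raises $Y$ by at most one.

We have $bv_J\leq(\rho-1)N+H$. For $\rho>1$ this follows from the choice of $q$ and $m\leq\rho N/a$. For $\rho=1$ it follows from $v_J=d^{-K-3/4}m+2\eta=o(\varepsilon m)$. By Lemma~\ref{lem:regular}(iii), the drift of $Y$ is at most
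\begin{equation*}
(N-Y)-(\rho N-bv_J)\leq H-Y\leq-3H.
\end{equation*}

\emph{R5.} Guards with contents in $D_i$ are created at rate at most $U\abs{E_{i-1}}=o(M_i)$, and each departs at rate one. Above $M_i/2$, their number has drift at most $-M_i/4$.

\emph{R6.} Rule A4 creates at most one dead slot in $Z_j$, and only if the arriving content is in $V_{j-1}$. Rule D2 creates dead slots at rate at most $U\abs{E_T}$. By Lemma~\ref{lem:regular}, the total rate is $O(v_{j-1})$. The occupant of each dead slot departs at rate one. Above $(v_{j-1}\ln d)/2$, the number of dead slots in $Z_j$ has drift at most $-v_{j-1}$.

\emph{Concentration.} Now fix $d$, and allow constants to depend on it. In each of the six cases we have a function $\Psi$ of the state and a constant $\kappa>0$ with these properties:

\begin{itemize}
\item initially $\Psi\leq0$;
\item the drift of $\Psi$ is at most $-\kappa n$ in every regular state with $\Psi>0$;
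\item the corresponding condition can fail only if $\Psi>\kappa n$.
\end{itemize}

For example, $\Psi=M_i-\Phi_i$ for R1 and $\Psi=Y-4H$ for R4. The jumps of $\Psi$ are bounded, and the total jump rate is $O(n)$. Hence, for a small constant $\gamma>0$, the drift of $e^{\gamma\Psi}$ in a regular state is nonpositive if $\Psi>0$, and is $O(n)$ otherwise.

Let $\tau$ be the minimum of $n$ and the first time at which the state is not regular. Dynkin's formula gives $\E e^{\gamma\Psi(\tau)}=O(n^2)$, and so
\begin{equation*}
\Prob(\Psi(\tau)>\kappa n)=O(n^2e^{-\gamma\kappa n}).
\end{equation*}
A union bound over the finitely many functions $\Psi$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{pf:upper}

The cycles are i.i.d. By Lemma~\ref{lem:stay}, their mean length is at least $n/2$ for large $n$. We bound the expected slot-time in a cycle that is not spent on real requests.

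While the state is regular, open slots contribute at most $5Hn$. The initial dummies and fictitious requests contribute at most $N$. The final emptying phase has mean length at most $1+\ln N$, so it contributes at most $N(1+\ln N)$.

Each later dummy contributes at most one in expectation. Rule D2 creates dummies at rate at most $U\abs{E_T}=O(\eta)$. To count abandoned trees, give each leaf a weight equal to the reciprocal of the original number of leaves of its tree. A leaf is deleted only when one of the at most $K$ requests on its path to the root departs. Weight is therefore deleted at rate at most $5KH$. An abandoned tree has lost weight at least $1/2$, so the expected number of abandoned trees in a cycle is at most $10KHn$.

By the renewal reward theorem, $\iota$ exists and satisfies
\begin{equation*}
\iota=O\Big(\frac{H+\eta}{N}+\frac{\ln n}{n}\Big)=O(\varepsilon)
\end{equation*}
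for all $n\geq n_0(d)$. \qed

\end{document}
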